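# Privacy-Compatibility For Unbounded Inputs: A log* Criterion Under Subquadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinberg and Ligett showed that a Lipschitz function on a bounded input space can be released to any accuracy under pure differential privacy exactly when its image has compact completion. We ask how far compactness can be relaxed for unbounded inputs. Suppose that the image of every ball of radius $R$ is covered by $C(\gamma)g(R)$ sets of diameter $\gamma$. If $C$ is unrestricted, then no unbounded $g$, however slowly growing, guarantees private release. For $g(R)=R^\alpha$ with $1\le\alpha<2$, the bound guarantees private release in every utility metric if and only if $\int_0^1\log^*C(\gamma)\,d\gamma<\infty$, and in Hilbert space if and only if $\int_0^1\gamma\log^*C(\gamma)\,d\gamma<\infty$.

## 1 Introduction

A basic question about differential privacy [6] is whether a given query can be answered as accurately as we wish, once the privacy parameter is large enough. Kleinberg and Ligett [10] call such queries *privacy-compatible*. They prove that, for a Lipschitz function on a bounded input space, this property is equivalent to compactness of the completed image. The space of databases of all sizes is unbounded, however, and on it even a counting query has a non-compact image. Is it enough for the images of balls to have slowly growing covering numbers?

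We show that it is not, no matter how slow the growth. What also matters is how the covering numbers depend on the scale $\gamma$. For growth between logarithmic and $R^\alpha$, $\alpha<2$, we find the exact condition on this dependence. The threshold is near a tower of exponentials of height $1/\gamma$ for general utility metrics, and of height $1/\gamma^2$ for Hilbert space. For polynomial growth of degree two or more we prove a sufficient condition with $\log\log\log$ in place of $\log^*$, and the exact condition remains open.

## 2 Definitions

Throughout, $(\mathbf X,\rho)$ and $(\mathbf Y,\sigma)$ are metric spaces, $f:\mathbf X\to\mathbf Y$ has Lipschitz constant at most 1, and balls are closed.

**Definition 2.1** ([10])**.** A *mechanism* $M$ assigns to each $x\in\mathbf X$ a Borel probability measure $M_x$ on $\mathbf Y$. It is *$\varepsilon$-private* if $M_x\le e^{\varepsilon\rho(x,z)}M_z$ for all $x,z$. It has *$(\gamma,\delta)$-utility* if $M_x(B(f(x),\gamma))\ge1-\delta$ for all $x$. Let $\varepsilon^*(\gamma,\delta)\in[0,\infty]$ be the infimum of the $\varepsilon$ for which some mechanism has both properties. The function $f$ is *privacy-compatible* if $\varepsilon^*(\gamma,\delta)<\infty$ for all $\gamma,\delta>0$.

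**Definition 2.2.** For $R\ge1$ and $0<\gamma\le1$, let $N_f(R,\gamma)$ be the least $n$ such that, for every $x$, the set $f(B(x,R))$ is a union of at most $n$ sets of diameter at most $\gamma$. Bounds on $N_f(R,\gamma)$ are understood to hold for all such $R$ and $\gamma$.

**Remark 2.3.** Let $\mathbf D$ be the space of finite multisets over a countably infinite universe, where distance counts insertions and deletions. For $\mathbf X=\mathbf D$, Definition 2.1 gives ordinary pure differential privacy, with an error bound independent of the size of the database. We then call $f$ a *query of sensitivity 1*. All our counterexamples are of this kind.

**Remark 2.4.** The packing argument [9, 10] shows that an $\varepsilon$-private mechanism with $(\gamma/4,1/2)$-utility forces $N_f(R,\gamma)\le2e^{\varepsilon R}$. The closest earlier work on a converse is by Boedihardjo, Strohmer and Vershynin [5]. They show that packing numbers and diameters of balls determine the optimal error, up to constants in the error and the privacy parameter, in two cases: when the two metrics coincide on a connected space, and when the utility metric is an ultrametric. They ask about general pairs of metrics, a question we return to in Remark 3.8.

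For binary PAC learning, Yu, Deng and Liu [14] characterize private sample complexity by an expansion condition. Recursions of depth $\log^*$ are familiar from approximate privacy [4]. The recursion here is for pure privacy, and its depth governs the error.

**Definition 2.5.** For $1<p\le2$, a real normed space is *$p$-smooth* if, for some $K\ge1$ and all $u,v$,
$$\|u+v\|^p+\|u-v\|^p\le2\|u\|^p+K\|v\|^p.$$
By convention, every metric space is 1-smooth, with $K=1$.

For $1\le q<\infty$, the space $L^q$ is $\min(q,2)$-smooth [2].

The next notion is an input-dependent version of the uniformly positive measures of [10] and the probabilistic representations of [3].

**Definition 2.6.** A mechanism has *finite range* if one finite set supports every $M_x$. It is *$(\varepsilon,\Gamma,d)$-positive* if it has finite range, is $\varepsilon$-private, and satisfies $M_x(B(f(x),\Gamma))\ge e^{-d}$ for all $x$.

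Such a mechanism can serve as the base measure of an exponential mechanism [12]. The following lemma is proved in the Appendix.

**Lemma 2.7.** *Let $M$ be $\varepsilon$-private with finite range, and let $\phi(x,y)$ be $\beta$-Lipschitz in $x$. Then the mechanism $M'_x(y)\propto e^{\phi(x,y)}M_x(y)$ is $2(\varepsilon+\beta)$-private.*

## 3 An integral criterion for privacy-compatibility

The compactness condition of [10] says that $N_f(R,\gamma)$ stays bounded as $R\to\infty$, for each $\gamma$. The packing argument permits exponential growth. How much of the range between these conditions is safe? Without a restriction on the dependence on $\gamma$, none of it is.

**Theorem 3.1.** *For a nondecreasing function $g:[1,\infty)\to[0,\infty)$, the following are equivalent:*

1. *$g$ is bounded.*
2. *Every 1-Lipschitz $f$ that satisfies $N_f(R,\gamma)\le\max\{C(\gamma),g(R)\}$ for some finite-valued function $C$ is privacy-compatible.*

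*If $g$ is unbounded, then (2) fails for a query of sensitivity 1 that has $\varepsilon^*(\gamma,\delta)=\infty$ for all $\gamma>0$ and $\delta<1$.*

Our main theorem identifies the restriction that is needed. Let $T_0=1$, $T_{j+1}=2^{T_j}$, and $\log^*t=\min\{j:T_j\ge t\}$.

**Theorem 3.2.** *Let $1\le p\le2$ and $1\le\alpha<2$. Let $C:(0,1]\to[1,\infty)$ be nonincreasing, and let $\mathbf Z$ be a $p$-smooth space that contains $\ell_p$ isometrically. The following are equivalent:*

1. $\displaystyle\int_0^1\gamma^{p-1}\log^*C(\gamma)\,d\gamma<\infty.$
2. *Every 1-Lipschitz $f$ from a metric space to a $p$-smooth space with $N_f(R,\gamma)\le C(\gamma)R^\alpha$ is privacy-compatible.*
3. *Every query $f:\mathbf D\to\mathbf Z$ of sensitivity 1 with $N_f(R,\gamma)\le\max\{C(\gamma),\log_2R\}$ has $\varepsilon^*(\gamma,\delta)<\infty$ for at least one pair $\gamma>0$, $\delta<1$.*

The theorem characterizes the bounds that guarantee privacy-compatibility. An individual function may be privacy-compatible without obeying such a bound.

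**Example 3.3.** We may take $\mathbf Z=L^q[0,1]$, with $p=\min(q,2)$ if $q<\infty$ and $p=1$ if $q=\infty$. The criterion is therefore exact for every $L^q$ utility metric. If $C(\gamma)$ is a tower of height $\lceil\gamma^{-c}\rceil$, it holds precisely when $c<p$. Height $1/\gamma$ thus suffices in $L^2$, but not in $L^1$ or $L^\infty$.

We begin with the counterexample, which reports the winners of infinitely many elections. At any one radius, only one election is hard to cover, and it has little weight. A private mechanism, however, must get almost all of them wrong. Erasing one level at a time and applying group privacy is also used in [13].

**Lemma 3.4.** *Let $1\le p\le2$, and let $1\ge w_1\ge w_2\ge\cdots$ tend to zero with $\sum_jw_j^p=\infty$. Let $r_1<r_2<\cdots$ be positive integers, and put*
$$P_0=1,\qquad P_j=P_{j-1}\bigl(1+r_j2^{r_j^2}\bigr),\qquad J(\gamma)=\#\{j:4w_j>\gamma\}.$$
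*Suppose that $g$ is nondecreasing and $g(r_j)\ge P_{j-1}$ for all $j$. Then there is a query $f:\mathbf D\to\ell_p$ of sensitivity 1 with*
$$N_f(R,\gamma)\le\max\{P_{J(\gamma)},g(R)\}$$
*and with $\varepsilon^*(\gamma,\delta)=\infty$ for all $\gamma>0$, $\delta<1$. This remains true if outputs may lie in any metric space containing $\ell_p$.*

*Proof.* Split the universe into blocks $U_j$ of size $2^{r_j^2}$, and index the unit vectors $e_a$ of $\ell_p$ by the universe. Given a database $x$, let $a$ be a most frequent element of $U_j$, and let $m\ge0$ be its lead over the runner-up in $U_j$. Define
$$f_j(x)=w_j\min(1,m/r_j)\,e_a,\qquad f(x)=\sum_jf_j(x).$$
One insertion or deletion affects a single block. It changes the lead by at most 1, and it preserves the leader if the lead is positive both before and after. Hence $\sum_{j\ge i}f_j$ is $(w_i/r_i)$-Lipschitz for every $i$. In particular, $f$ has sensitivity 1.

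To bound $N_f(R,\gamma)$, take the least $i>J(\gamma)$ with $R\le r_{i+1}$. Sort the databases in a ball of radius $R$ by the values of $f_1,\dots,f_{i-1}$. There are at most $P_{i-1}$ classes, and the image of each has diameter at most
$$2w_i+2Rw_{i+1}/r_{i+1}\le4w_i\le\gamma.$$
Either $i=J(\gamma)+1$, or $R>r_i$ and so $P_{i-1}\le g(R)$. This proves the bound.

Suppose that an $\varepsilon$-private mechanism has $(\gamma,\delta)$-utility with $\delta<1$. Enumerate the countable set $f(\mathbf D)$, and replace the output by the first point of this set within distance $\gamma$ of it, or by $0$ if there is none. The new mechanism is $\varepsilon$-private and has $(2\gamma,\delta)$-utility. Its output $y$ has at most one nonzero coordinate in each block.

Choose $i$ and then $k$ such that
$$\sum_{j\ge i}e^{\varepsilon r_j}2^{-r_j^2}<1-\delta,\qquad\sum_{j=i}^kw_j^p>(2\gamma)^p.$$
For $i\le j\le k$, draw $a_j\in U_j$ uniformly and independently. Let $x$ consist of $r_j$ copies of each $a_j$. If the copies of $a_j$ are deleted, the output becomes independent of $a_j$. Privacy therefore gives, on input $x$,
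$$\Pr[y_{a_j}\ne0]\le e^{\varepsilon r_j}2^{-r_j^2}.$$
With probability greater than $\delta$, all the coordinates $y_{a_j}$ vanish, and then $\|y-f(x)\|>2\gamma$. This contradicts the utility guarantee. ∎

*Proof of Theorem 3.1.* If $g$ is bounded, then $f(\mathbf X)$ is totally bounded, because every finite subset of $\mathbf X$ lies in a ball. Truncate $\rho$ at $1+\operatorname{diam}f(\mathbf X)$. The input space is now bounded and $f$ is still 1-Lipschitz, so $f$ is privacy-compatible by [10, Theorem 3.4]. Privacy for the truncated metric implies privacy for $\rho$.

If $g$ is unbounded, apply Lemma 3.4 with $w_j=j^{-1/2}$, choosing each $r_j$ in turn so that $g(r_j)\ge P_{j-1}$. ∎

For the positive direction we repeatedly reduce the exponent $d$ of a positive mechanism to roughly its logarithm. Each round passes through the following stronger property.

**Definition 3.5.** Given scales $\gamma$ and $s$, let
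$$W(x)=\{z\in\mathbf X:\rho(x,z)\le3s,\ \sigma(f(x),f(z))\le2\gamma\}.$$
An $\varepsilon$-private mechanism with finite range is *$(\varepsilon,\Gamma,d)$-robust* at these scales if, on every input $x$, with probability at least $e^{-d}$ its output is within $\Gamma$ of every point of $f(W(x))$.

Lemma A.1 makes a positive mechanism robust while adding $O(\gamma^p)$ to $\Gamma^p$. The next lemma then reduces $d$ with no further loss of accuracy. Its factor $\sqrt n$ is the source of the restriction $\alpha<2$.

**Lemma 3.6.** *Let $\mathbf X$ be finite, let $r\ge1$, and let $d\ge10$ be an integer. Suppose that*
$$N_f(2r,\gamma)\le n\le2^d,\qquad s\ge400d^4nr,\qquad N_f(s,\gamma)\le2^d.$$
*If $f$ has a $(1/s,\Gamma,d)$-robust mechanism $\mu$ at scales $\gamma,s$, then it has a*
$$\bigl(270d^4\sqrt n/r,\ \Gamma,\ \ln(66d^3n)\bigr)\text{-positive mechanism.}$$

*Proof.* Let $\Omega$ be the common support of the measures $\mu_x$. Say that $y\in\Omega$ *serves* $x$ if $\sigma(f(x),y)\le\Gamma$.

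We first give short approximate descriptions of the set of outputs that serve an input. This step adapts the halving algorithm [11] and the idea of irreducibility from [8]. We then reweight $\mu$ by an entropy-regularized covering program whose constraints are these descriptions.

**Step 1: descriptions.** For $y\in\Omega$, let $X_y^-$ be the set of inputs that $y$ does not serve. Let $X_y^+$ be the set of $z$ such that $y$ serves every $z'$ with $\rho(z,z')\le2s$ and $\sigma(f(z),f(z'))\le\gamma$. A *description* $\tau$ is a finite sequence of signed outputs $y^\pm$. Let $X_\tau$ be the intersection of the corresponding sets, with $X_\tau=\mathbf X$ for the empty sequence.

Let $\pi_x(\tau,R)$ be the largest number of points of $X_\tau\cap B(x,R)$ whose images are pairwise more than $\gamma$ apart. Put
$$H_x(\tau)=\frac1s\int_0^s\log_2\max\{\pi_x(\tau,R),\tfrac14\}\,dR,\qquad\Delta_x^\pm(\tau,y)=H_x(\tau)-H_x(\tau y^\pm).$$
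The integrand lies in $[-2,d]$, and $\pi_x(\tau,R)\le\pi_z(\tau,R+\rho(x,z))$. Hence $H_x(\tau)$ is $((d+2)/s)$-Lipschitz in $x$.

Within $B(x,s)$, a point of $X_y^+$ and a point of $X_y^-$ have images more than $\gamma$ apart. So for $R\le s$,
$$\pi_x(\tau y^+,R)+\pi_x(\tau y^-,R)\le\pi_x(\tau,R).$$
Suppose that $x\in X_\tau$, so that the right side is at least 1. The product of the two terms on the left is then at most $\pi_x(\tau,R)^2/4$, even after zeros are replaced by $1/4$. Therefore
$$H_x(\tau)\ge0\quad\text{and}\quad\Delta_x^+(\tau,y)+\Delta_x^-(\tau,y)\ge2\qquad\text{if }x\in X_\tau.\tag{1}$$

Call $y$ *exceptional* for $(x,\tau)$ if, for one of the two signs, $x\in X_y^\pm$ and $\Delta_x^\pm(\tau,y)>1/2$. Say that $\tau$ *fits* $x$ if $x\in X_\tau$ and the exceptional outputs have $\mu_x$-measure at most $e^{-3d}$.

Let $\nu_x$ be the law of the following description: draw $2d$ independent outputs from $\mu_x$, give them independent uniform signs, and keep a prefix whose length is uniform in $\{0,\dots,2d\}$. The family $\nu$ is $(2d/s)$-private.

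Suppose that a prefix $\tau$ has $x\in X_\tau$ but does not fit $x$. With probability at least $e^{-3d}/2$, the next entry keeps $x$ in $X_\tau$ and lowers $H_x$ by more than $1/2$. By (1), this cannot happen $2d$ times. Hence
$$\nu_x\{\tau:\tau\text{ fits }x\}\ge\frac{(e^{-3d}/2)^{2d}}{2d+1}\ge e^{-7d^2}.\tag{2}$$

From now on $\tau$ ranges over descriptions of length at most $2d$. Define
$$A_x(\tau,y)=\min\{1,\max\{0,3-2\Delta_x^+(\tau,y)\}\},\qquad\ell_x(\tau)=\min\Bigl\{1,\ \inf_{z:\ \tau\text{ fits }z}\frac{\rho(x,z)}r\Bigr\}.$$
As functions of $x$, these are $(5d/s)$-Lipschitz and $(1/r)$-Lipschitz respectively.

**Step 2: a convex program.** Fix inputs $x,x'$ with $\rho_0=\rho(x,x')\le r$. For $t\in[0,1]$, let $(\mu,\nu,A,\ell)$ be the linear interpolation between $(\mu_x,\nu_x,A_x,\ell_x)$ and the same data at $x'$. We regard $A$ as a matrix and multiply vectors coordinatewise. For $v\in[1,e^{2d}]^\Omega$, put
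$$w=\mu v,\qquad\lambda=\nu\exp\bigl(8d^2(1-\ell)-Aw\bigr),$$
$$F(v)=\sum_\tau\lambda(\tau)+\sum_y\mu(y)\bigl(v(y)\ln v(y)-v(y)+1\bigr).$$
The function $F$ is smooth in $(t,v)$ and strongly convex in $v$, uniformly in $t$. Its minimizer over the box is therefore unique and Lipschitz in $t$. We have $\partial F/\partial v=\mu(\ln v-A^\top\lambda)$ and $A^\top\lambda\ge0$, so the minimizer satisfies
$$\ln v=\min\{A^\top\lambda,\,2d\}.\tag{3}$$

We claim that the minimum is at most $\Lambda=33d^3n$. Cover $B(x,2r)$ by at most $n$ nonempty subsets $Q_i$ whose images have diameter at most $\gamma$. Pick $x_i\in Q_i$, and let $G_i$ be the set of outputs that serve all of $W(x_i)$. Both $x$ and $x'$ are within $3r$ of every point of $B(x,2r)$, so $\mu(G_i)\ge e^{-d-1}$. Consider
$$v^*=\max\Bigl\{1,\ \max_i\frac{16d^2\,\mathbf 1_{G_i}}{\mu(G_i)}\Bigr\}\le16d^2e^{d+1}\le e^{2d}.$$

If $\ell(\tau)<1$, then $\tau$ fits a point $z$ of some $Q_i$. Every $y\in G_i$ has $z\in X_y^+$, because $\rho(z,x_i)\le4r\le s$ and $\sigma(f(z),f(x_i))\le\gamma$. If such a $y$ is not exceptional for $(z,\tau)$, then $\Delta_z^+(\tau,y)\le1/2$. Both $\Delta_x^+(\tau,y)$ and $\Delta_{x'}^+(\tau,y)$ are then at most $1/2+6(d+2)r/s\le1$, so $A(\tau,y)=1$. The outputs exceptional for $(z,\tau)$ have $\mu$-measure at most $e^{1-3d}\le\mu(G_i)/2$. It follows that $(A(\mu v^*))(\tau)\ge8d^2$.

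Thus at $v^*$ we have $\lambda(\tau)\le\nu(\tau)$ when $\ell(\tau)<1$. The same inequality is immediate when $\ell(\tau)=1$. This gives
$$F(v^*)\le1+2d(1+16d^2n)\le\Lambda,$$
as claimed. Both sums in $F$ are nonnegative, and $v\le(v\ln v-v+1)+2$. At the minimizer, therefore,
$$\|\lambda\|_1\le\Lambda,\qquad\|w\|_1\le2\Lambda.\tag{4}$$

At $t=0$ the program depends only on $x$. Write $w_x$ for the resulting $w$, and define $M_x=w_x/\|w_x\|_1$.

**Step 3: positivity.** Take $t=0$. Descriptions that fit $x$ have $\ell_x(\tau)=0$. By (2) and (4), one of them satisfies
$$(A_xw_x)(\tau)\ge d^2-\ln\Lambda\ge2.$$
The outputs exceptional for $(x,\tau)$ have $w_x$-mass at most $e^{2d}e^{-3d}\le1$. Any other output that does not serve $x$ has $\Delta_x^-\le1/2$, hence $\Delta_x^+\ge3/2$ by (1), and hence $A_x(\tau,y)=0$. So the outputs serving $x$ have $w_x$-mass at least 1. Their $M_x$-probability is at least $1/(2\Lambda)=1/(66d^3n)$.

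**Step 4: privacy.** Normalization at most doubles a bound on logarithmic ratios, so it suffices to prove that
$$|\ln w_x(y)-\ln w_{x'}(y)|\le135d^4\sqrt n\,\rho(x,x')/r.\tag{5}$$
The left side is always at most $\rho(x,x')/s+2d$. This settles the case $\rho(x,x')>r$.

Otherwise, follow the minimizer along the interpolation, and let a dot denote the derivative in $t$. Fix an interior $t$ at which $v$ is differentiable. We have
$$|\dot\mu/\mu|\le2\rho_0/s,\quad|\dot\nu/\nu|\le4d\rho_0/s,\quad|\dot A|\le5d\rho_0/s,\quad|\dot\ell|\le\rho_0/r.$$
Put $a=\dot v/v$ and $b=\dot\lambda/\lambda$, and let
$$\xi=\dot A^\top\lambda,\qquad\zeta=\dot\nu/\nu-8d^2\dot\ell-\dot Aw-A(w\dot\mu/\mu).$$
By (4) and $s\ge12d\Lambda r$, every coordinate of $\xi$ and $\zeta$ is at most $\eta=9d^2\rho_0/r$ in absolute value.

Differentiating $\ln\lambda$ gives $b=\zeta-A(wa)$. By (3), $a=\xi+A^\top(\lambda b)$ at coordinates where $A^\top\lambda<2d$. At the other coordinates $v$ takes its largest allowed value, so $a=0$. Multiply the equation for $b$ by $\lambda b$ and the equation for $a$ by $wa$, and sum. The terms $\langle\lambda b,A(wa)\rangle$ cancel, leaving
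$$E:=\sum_ywa^2+\sum_\tau\lambda b^2=\sum_ywa\xi+\sum_\tau\lambda b\zeta\le\eta\sqrt{3\Lambda E}.$$
Thus $E\le3\Lambda\eta^2$. At a coordinate where $A^\top\lambda<2d$, the Cauchy–Schwarz inequality and $0\le A\le1$ give $|A^\top(\lambda b)|\le\sqrt{2dE}$. Hence, at every coordinate,
$$|\dot w/w|\le|a|+|\dot\mu/\mu|\le\eta\bigl(\sqrt{6d\Lambda}+2\bigr)\le15d^2\sqrt n\,\eta.$$
Integrating over $t$ proves (5). ∎

*Proof of Theorem 3.2.* Let $b_j=\sup\{\gamma\in(0,1]:C(\gamma)>T_j\}$, with $\sup\emptyset=0$. The sequence $b_j$ is nonincreasing and tends to zero. Since $\log^*t=\#\{j\ge0:T_j<t\}$,
$$\sum_{j\ge0}b_j^p=p\int_0^1\gamma^{p-1}\log^*C(\gamma)\,d\gamma.\tag{6}$$

**(2) ⇒ (3)** We have $\max\{C(\gamma),\log_2R\}\le C(\gamma)R^\alpha$.

**(3) ⇒ (1)** Suppose that the integral diverges. Put $w_j=b_{4j}/4$. By (6) and monotonicity, $\sum_jw_j^p=\infty$. Apply Lemma 3.4 with $g=\log_2$ and $r_j=2^{P_{j-1}}$. Then
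$$P_j\le2r_j^2\,2^{r_j^2}\le2^{2r_j^2}\le2^{2^{2^{r_j}}},$$
so $P_j\le T_{4j}$ by induction. If $J=J(\gamma)\ge1$, then $\gamma<b_{4J}$, and hence $P_J\le T_{4J}<C(\gamma)$. Also $P_0=1\le C(\gamma)$. The query of Lemma 3.4 therefore violates condition (3).

**(1) ⇒ (2)** Fix $\theta,\delta\in(0,1)$, and let $K$ be the smoothness constant of $\mathbf Y$. Put
$$\gamma_j=b_j+2^{-j},\qquad\Gamma_j^p=(4K+1)\sum_{i\ge j}\gamma_i^p.$$
By (6), $\Gamma_j\to0$. Choose $j_0\ge1$ so large that $\Gamma_{j_0}\le\theta$ and that all the estimates below hold for $j\ge j_0$. For such $j$ we have $\gamma_j\le1$ and $C(\gamma_j)\le T_j$.

Restrict $f$ to a nonempty finite set $S\subseteq\mathbf X$. This does not increase $N_f$, and the choice of $j_0$ will not depend on $S$. We claim that for every $j\ge j_0$ the restriction has a $(1/T_j,\Gamma_j,T_{j-1}^2)$-positive mechanism. When $T_{j-1}^2\ge\ln|S|$, the uniform distribution on $f(S)$ is one. We proceed by downward induction.

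Assume the claim for $j+1$, and write $T=T_j$. We thus have a $(2^{-T},\Gamma_{j+1},T^2)$-positive mechanism. Set
$$\kappa=\frac{28}{2-\alpha},\quad r=T^\kappa,\quad n=4T^{1+\kappa\alpha},\quad s=T^{14+3\kappa},\quad d=T^3.$$
Apply Lemma A.1 at scales $\gamma_j,s$. Since $\gamma_j\ge2^{-j}$, the integer $m$ in that lemma is $2^{O(j)}\le T/2$. We then have $m2^{-T}\le1/s$ and $m(T^2+4)\le d$, so we obtain a $(1/s,\Gamma_j,d)$-robust mechanism.

The hypotheses of Lemma 3.6 hold, because
$$N_f(2r,\gamma_j)\le n\le2^d,\qquad400d^4nr\le1600T^{13+3\kappa}\le s,\qquad N_f(s,\gamma_j)\le Ts^2\le2^d.$$
The resulting mechanism has privacy parameter $540T^{-3/2}\le1/T$. Its exponent is $\ln(66d^3n)=O(T_{j-1})\le T_{j-1}^2$. This proves the claim.

In particular, we have a $(1,\theta,d_0)$-positive mechanism on $S$, with $d_0$ independent of $S$. As in [10], reweight it by $e^{-\beta\sigma(f(x),y)}$, where $\beta=(d_0+\ln(1/\delta))/\theta$. By Lemma 2.7, the result is $2(1+\beta)$-private. The probability that its error exceeds $2\theta$ is at most
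$$\frac{e^{-2\beta\theta}}{e^{-\beta\theta-d_0}}=\delta.$$
The set $f(\mathbf X)$ is separable, being a countable union of totally bounded sets. Lemma A.2 now gives $\varepsilon^*(10\theta,\delta)\le2(1+\beta)$ on all of $\mathbf X$. ∎

For polynomial growth of any degree, a different argument gives the following result, proved in the Appendix.

**Theorem 3.7.** *Let $f$ be a 1-Lipschitz map between arbitrary metric spaces. Suppose that $N_f(R,\gamma)\le C(\gamma)R^k$ for a positive integer $k$ and a nonincreasing function $C:(0,1]\to[4,\infty)$. If*
$$\int_0^1\log_2\log_2\log_2C(\gamma)\,d\gamma<\infty,$$
*then $f$ is privacy-compatible.*

Theorem 3.2 shows that this hypothesis cannot be weakened beyond convergence of the $\log^*$ integral. We do not know whether that convergence suffices when $k\ge2$.

**Remark 3.8.** Question (iii) of [5, Section 1.4] asks whether the optimal expected error, for any pair of metrics, is controlled by two quantities, perhaps up to logarithmic factors. At privacy level $\varepsilon$, the *entropic scale* is the least scale at which all balls of radius $R$ have packing number at most $e^{\varepsilon R}$. The *diametric scale* is $\sup_{x,R}e^{-\varepsilon R}\operatorname{diam}f(B(x,R))$.

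Take the query of Lemma 3.4 with $g=\log_2$. Restrict it to databases in which each block $U_j$ contributes either nothing or $r_j$ copies of one element. The lower bound uses only these databases. On them $f$ is injective, so it induces a utility metric bounded by $\rho$. Both scales tend to zero as $\varepsilon\to\infty$, yet the optimal expected error is infinite for every $\varepsilon$. So the answer is negative for any factors that depend only on $\varepsilon$ and the two scales. This does not rule out factors that depend on the cardinality or diameter of the space.

## A Appendix

*Proof of Lemma 2.7.* Replacing $x$ by $z$ changes each weight $e^{\phi(x,y)}M_x(y)$ by a factor of at most $e^{(\varepsilon+\beta)\rho(x,z)}$ in either direction. The same holds for the sum of the weights, and the claim follows on dividing. ∎

The next lemma is the only place where smoothness is used. Its proof runs the Frank–Wolfe iteration [7] on random samples.

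**Lemma A.1.** *Let $\mathbf Y$ be $p$-smooth with constant $K$, and let $\Gamma\le1$, $0<\gamma\le1$ and $\varepsilon s\le1$. If $f$ has an $(\varepsilon,\Gamma,d)$-positive mechanism $M$, then it has an $(m\varepsilon,\Gamma',m(d+4))$-robust mechanism at scales $\gamma,s$, where*
$$(\Gamma')^p=\Gamma^p+(4K+1)\gamma^p.$$
*Here $m\le c\gamma^{-c}$ is a positive integer, and $c$ depends only on $p$ and $K$.*

*Proof.* For $p=1$, the triangle inequality shows that $M$ itself works, with $m=1$. For $p>1$, define $\eta\in(0,1)$ and $m$ by
$$\eta^{p-1}=\frac{\gamma^p}{72K},\qquad m=\Bigl\lceil\frac2{\eta\gamma^p}\Bigr\rceil+2.$$
Draw $y_1,\dots,y_m$ independently from $M_x$. Set $z_1=y_1$ and $z_{i+1}=z_i+\eta(y_{i+1}-z_i)$. Output $z_i$ for a uniformly random $i\le m$. This mechanism is $m\varepsilon$-private and has finite range.

Write $o=f(x)$. Say that $z$ *fails* if $\|a-z\|>\Gamma'$ for some $a\in f(W(x))$, and fix such a witness $a$ for each failing $z$. Let $\psi$ be a subgradient of $\|\cdot\|^p$ at $o-z$. Convexity and Definition 2.5 give, for every $v$,
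$$0\le\|o-z+v\|^p-\|o-z\|^p-\psi(v)\le K\|v\|^p.\tag{7}$$
Since $\|a-o\|\le2\gamma$, it follows that for every $y\in B(a,\Gamma)$,
$$(\Gamma')^p<\|a-z\|^p\le\|o-z\|^p+\psi(a-o)+4K\gamma^p,$$
$$\Gamma^p\ge\|a-y\|^p\ge\|o-z\|^p+\psi(a-o)+\psi(z-y).$$
Hence $\psi(z-y)<-\gamma^p$. Note that $y\in B(o,3)$. If also $z\in B(o,3)$, then $z'=z+\eta(y-z)$ lies in this ball, and (7) gives
$$\|o-z'\|^p\le\|o-z\|^p-\eta\gamma^p+36K\eta^p=\|o-z\|^p-\eta\gamma^p/2.\tag{8}$$

Consider the event that $y_1\in B(o,\Gamma)$ and that, for each $i<m$ such that $z_1,\dots,z_i$ all fail, $y_{i+1}$ is within $\Gamma$ of the witness for $z_i$. Privacy gives $M_x(B(a,\Gamma))\ge e^{-d-3}$ for every $a\in f(W(x))$, so this event has probability at least $e^{-m(d+3)}$. On it, $\|o-z_1\|^p\le1$, so (8) cannot apply $m-1$ times. Some $z_i$ therefore does not fail. The output does not fail with probability at least $e^{-m(d+3)}/m\ge e^{-m(d+4)}$. ∎

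Mechanisms on finite subsets need not have a limit with values in $\mathbf Y$, so we take the limit in an auxiliary compact space. A similar passage from finite restrictions appears in [14, Lemma 2.7].

**Lemma A.2.** *Suppose that $f(\mathbf X)$ is separable, and that the restriction of $f$ to each finite set has an $\varepsilon$-private mechanism with $(\gamma,\delta)$-utility. Then $f$ has an $\varepsilon$-private mechanism with $(5\gamma,\delta)$-utility.*

*Proof.* Let $y_1,y_2,\dots$ be dense in $f(\mathbf X)$, and choose $i(x)$ with $\sigma(f(x),y_{i(x)})\le\gamma$. Let $\Sigma$ be the family of sets $\omega\subseteq\mathbb N$ such that $\sigma(y_i,y_j)\le4\gamma$ for all $i,j\in\omega$. It is a closed subset of $\{0,1\}^{\mathbb N}$, so the probability measures on $\Sigma$ form a weakly compact set.

We seek probability measures $P_x$ on $\Sigma$ such that, for all $x,z$,
$$P_x\le e^{\varepsilon\rho(x,z)}P_z,\qquad P_x\{\omega:i(x)\in\omega\}\ge1-\delta.$$
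Each condition is weakly closed: the first can be tested on nonnegative continuous functions, and the second concerns a clopen set. Any finitely many conditions can be met by pushing a mechanism on a finite set forward under $y\mapsto\{i:\sigma(y,y_i)\le2\gamma\}$. By Tychonoff's theorem, all can be met at once.

On input $x$, draw $\omega$ from $P_x$ and output $y_{\min\omega}$, or $y_1$ if $\omega$ is empty. This is $\varepsilon$-private. Whenever $i(x)\in\omega$, the error is at most $5\gamma$. ∎

For Theorem 3.7 we replace Lemma 3.6 by a ball-growing argument in the style of [1].

**Lemma A.3.** *Let $\mathbf X$ be finite and let $M$ be $(\varepsilon,\Gamma,d)$-positive. Let $h,n$ be positive integers, let $r\ge1$, and put $s=4^hr$. If $\varepsilon s\le1$ and $N_f(s,\gamma)\le n$, then $f$ has a*
$$\bigl(2\varepsilon+2d/r,\ \Gamma+\gamma,\ d/h+2\ln(nh)+3\bigr)\text{-positive mechanism.}$$

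*Proof.* Let $\mathcal R=\{r,4r,\dots,4^{h-1}r\}$. For each $x$, fix a partition of $B(x,s)$ into at most $n$ sets whose images have diameter at most $\gamma$. Their intersections with the balls $B(x,t)$, $t\in\mathcal R$, are the *cells* of $x$. There are at most $nh$ of them.

Fix a nonempty $Z\subseteq\mathbf X$. Let $\ell(x,y)$ be the distance from $x$ to $\{z\in Z:\sigma(f(z),y)\le\Gamma\}$, taken to be infinite if this set is empty. Let $V(x,t)=\{y:\ell(x,y)\le t\}$. For $t\in\mathcal R$, obtain $M^{Z,t}$ by reweighting $M$ by
$$\exp\Bigl(-\frac dt\min\bigl\{t,\max\{0,\ell(x,y)-2t\}\bigr\}\Bigr).$$
By Lemma 2.7, $M^{Z,t}$ is $(2\varepsilon+2d/r)$-private.

Let $x\in Z$. Since $M_x(V(x,r))\ge e^{-d}$, some $t\in\mathcal R$ satisfies
$$M_x(V(x,4t))\le e^{d/h}M_x(V(x,t)).$$
For some cell $Q\subseteq B(x,t)$ of $x$, the $\Gamma$-neighborhood $G$ of $f(Q\cap Z)$ has $M_x(G)\ge M_x(V(x,t))/n$. In particular, $Q$ meets $Z$.

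Take any $z\in Q\cap Z$. Then $G\subseteq V(z,2t)\cap B(f(z),\Gamma+\gamma)$. The normalizing sum of $M_z^{Z,t}$ is at most
$$M_z(V(z,3t))+e^{-d}\le2M_z(V(z,3t))\le2M_z(V(x,4t)).$$
Since $M_x$ and $M_z$ are within a factor $e$ of each other,
$$M_z^{Z,t}\bigl(B(f(z),\Gamma+\gamma)\bigr)\ge e^{-3-d/h}/n.\tag{9}$$

Now set $Z_1=\mathbf X$. Obtain $Z_{i+1}$ from $Z_i$ by removing every $z$ that satisfies (9) with $Z=Z_i$ and some $t\in\mathcal R$. If $x\in Z_i$, we have shown that some cell of $x$ meets $Z_i$ but not $Z_{i+1}$. Hence $Z_{nh+1}$ is empty. The uniform mixture of the mechanisms $M^{Z_i,t}$, of which there are at most $nh^2$, has the stated parameters. ∎

*Proof of Theorem 3.7.* Put
$$h_j=2^{2^j},\qquad\gamma_j=2^{-j}+\sup\{\gamma\in(0,1]:C(\gamma)>2^{h_j}\},\qquad\Gamma_j=\sum_{i\ge j}\gamma_i,$$
again with $\sup\emptyset=0$. As in (6), the hypothesis gives $\Gamma_j\to0$. Let $c=4(1+6k)$.

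We claim that there is a $j_0$ such that, for all $j\ge j_0$, every finite restriction of $f$ has a $(2^{-h_j},\Gamma_j,ch_j)$-positive mechanism. For a given restriction, the uniform distribution on its image works once $j$ is large enough. To pass from $j+1$ to $j$, recall that $h_{j+1}=h_j^2$, and apply Lemma A.3 with
$$\gamma=\gamma_j,\qquad h=2h_j,\qquad r=4^{h_j},\qquad s=2^{6h_j},\qquad n=2^{(1+6k)h_j}.$$
For all $j$ beyond a bound independent of the restriction, we have $\gamma_j\le1$ and $2^{-h_j^2}s\le1$, and
$$2^{1-h_j^2}+2ch_j^24^{-h_j}\le2^{-h_j},\qquad\frac{ch_j}2+2\ln(2h_jn)+3\le ch_j.$$
This proves the claim. Given $\theta>0$, choose $j\ge j_0$ with $\Gamma_j\le\theta$. The last paragraph of the proof of Theorem 3.2 then gives $\varepsilon^*(10\theta,\delta)<\infty$ for every $\delta>0$. ∎
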